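\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title[Learning one feature through a dense layer]{Learning One Feature through a Dense Layer:\\ Sharp Width--Sample Trade-offs beyond Gaussian Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

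\begin{document}

\begin{abstract}
A network whose first layer is fully connected and trained by gradient descent needs $\Omega(d)$ examples to learn one of its $d$ input features. This lower bound is known for rotation-invariant initializations, which for independent weights means Gaussian ones. We determine what happens for a class of independent initializations that includes the uniform and truncated normal laws. For Gaussian inputs and every polynomial first-layer width $q$, we find the best learning curve up to constant factors, optimizing over all later layers and all training schedules.

For every non-Gaussian law in the class, the linear lower bound survives if and only if $q=O(d)$. Beyond this width, the sample complexity descends a staircase whose steps are indexed by the nonzero cumulants of the initialization. For uniform weights it is $\Theta((d^4/q)^{1/3})$ when $d\le q\le d^3$, stays at $\Theta(d^{1/3})$ until $q=d^{13/3}$, and then falls again. The lower bounds place no restriction on depth, activations, or training time. The upper bounds are attained by one gradient step on a network built for the purpose.
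\end{abstract}

\maketitle

\section{Introduction}

Learning with irrelevant features is the problem of predicting a label that depends on only a few of the $d$ input coordinates. Its simplest instance has one relevant coordinate, and methods that examine coordinates one at a time solve it with $O(\log d)$ examples. Ng \cite{ng} showed that a fully connected network trained by backpropagation needs $\Omega(d)$ examples.

On the theoretical side, this is one of the few lower bounds for deep learning that hold at every depth, width, and training time \cite{wka,lza}. It comes from a symmetry: if the initial first-layer weights are rotation invariant, training cannot prefer the coordinate axes to other directions.

On the practical side, the bound is used to explain why neural networks struggle with uninformative features in tabular data \cite{gov}. However, networks are commonly initialized with uniform \cite{gb} or truncated normal weights, and the only rotation-invariant law with independent coordinates is the Gaussian. For other laws, permutations and sign changes remain as symmetries, but they do not obstruct learning a coordinate. A dimension count shows that a first layer of width $q$ trained on $n$ examples explains at most a fraction $(n+q)/d$ of the variance, which says nothing once $q\ge d$. To our knowledge, it has remained open whether the linear lower bound holds for these initializations, and what replaces it if it does not.

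We answer both questions for Gaussian inputs. Our \textbf{main contributions} are as follows.
\begin{itemize}
\item \emph{A lower bound without rotation invariance.} With uniform or truncated normal weights, the explained variance is $O(n/d+qn^3/d^4)$, whatever the later layers are and however long training lasts. This is the first of a sequence of bounds that covers every polynomial width. The bounds extend to classification targets that depend on a few directions (Theorem~\ref{thm:lower}).
\item \emph{Matching networks.} A network that is linear in its input attains these bounds after one step of gradient descent (Theorem~\ref{thm:upper}).
\item \emph{The complete trade-off.} We obtain the optimal learning curve and sample complexity with no logarithmic gaps (Theorem~\ref{thm:main} and Table~\ref{tab}). In particular, the linear barrier fails as soon as $q/d\to\infty$.
\item \emph{A substitute for the rotation group.} The proof moves the test input along a vector field that preserves low-order empirical moments. A dimension-free integration by parts then bounds the effect on each neuron.
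\end{itemize}

\begin{table}[ht]
\centering
\caption{Order of the number of examples needed to learn one of $d$ Gaussian features under uniform initialization. The pattern continues for larger $q$.}
\label{tab}
\begin{tabular}{cccccc}
\toprule
Width $q$ & $[1,d]$ & $[d,d^3]$ & $[d^3,d^{13/3}]$ & $[d^{13/3},d^5]$ & $[d^5,d^{33/5}]$\\
\midrule
Examples & $d$ & $(d^4/q)^{1/3}$ & $d^{1/3}$ & $(d^6/q)^{1/5}$ & $d^{1/5}$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds show that no stronger lower bound holds for all architectures with a dense first layer. We do not claim that a standard multilayer perceptron attains them.

\subsection{Related works}

\subsubsection{Lower bounds from symmetry.}
After the work of Ng \cite{ng} and Warmuth and Vishwanathan \cite{wv}, Derezi\'nski and Warmuth \cite{dw} conjectured that learning a single feature is hard for networks trained by backpropagation. Warmuth, Kot{\l}owski, and Amid \cite{wka} proved such a bound for every network with a fully connected input layer and a rotation-invariant initialization. They also showed that a sparsely connected network escapes it. Theirs is the closest earlier result. Later papers treat noisy and logistic targets, again for rotation-invariant algorithms \cite{wkja,gywb}.

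Li, Zhang, and Arora \cite{lza} and Abbe and Boix-Adser\`a \cite{ab} developed the argument for general groups, including the permutation and sign symmetries of non-Gaussian initializations. Sawaya \cite{saw} used rotation invariance along the training path, for the same class of architectures as ours, to control the false discovery rate. All of these arguments use an exact symmetry.

\subsubsection{Cumulants and Gaussian calculus.}
Our lower bound uses the cumulant expansion of Nourdin and Peccati \cite{np}, Malliavin's integration by parts and Meyer's inequalities \cite{nua}, and an eigenvalue bound of Mourtada \cite{mou}. Our upper bound uses the fact, familiar from independent component analysis \cite{fjk,ho}, that contracting a cumulant tensor raises a vector to an entrywise power. We compute the cumulant with Good's formula \cite{good}.

\subsection{Notations}
We write $[d]=\{1,\ldots,d\}$, denote the coordinate vectors by $e_k$, and set $\sign(0)=1$. The Euclidean norm of a vector, matrix, or tensor is $|\cdot|$, and the operator norm is $\|\cdot\|_{\rm op}$. The class $C_b^\infty$ consists of the bounded smooth functions whose derivatives are all bounded. Constants $C$, and those hidden in $\asymp$ and $\gtrsim$, may depend on the initialization law and on the integer orders in the statement at hand. They never depend on $n$, $d$, $q$, or the learner.

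\section{Problem formulation}

We observe inputs $X=(x_1,\ldots,x_n)^\top\in\R^{n\times d}$ and labels $y\in\R^n$, where $n\ge1$ and $d\ge2$. A network with a dense first layer of width $q$ has the form
\[
x\mapsto F_\vartheta(W^\top x),\qquad W\in\R^{d\times q}.
\]
Here $\vartheta$ collects the biases and all later layers, and the measurable function $F$ has no other access to $x$ or $W$. Let $\omega$ denote all training randomness other than the initial matrix $W_0=(w_1,\ldots,w_q)$. It includes $\vartheta_0$, the mini-batches, and any dropout masks used after the first layer.

\begin{definition}[Gradient learner]\label{def}
A \emph{gradient learner} updates the first layer by
\begin{equation}\label{eq:update}
W_{t+1}=(1-\lambda_t)W_t-X^\top E_t .
\end{equation}
The scalar $\lambda_t$, the matrix $E_t\in\R^{n\times q}$, the parameter $\vartheta_{t+1}$, and the decision to stop may be arbitrary measurable functions of $(X,y,\omega,XW_0,\ldots,XW_t)$. The learner stops at an almost surely finite time $T$ and returns $\hat f(x)=F_{\vartheta_T}(W_T^\top x)$.
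\end{definition}

A training loss depends on $W$ only through the pre-activations $XW$. By the chain rule, its gradient is $X^\top E$, where $E$ is the gradient with respect to $XW$. Definition~\ref{def} therefore covers gradient descent and SGD with any loss, step sizes, momentum, weight decay, and norm clipping. The later layers may use any optimizer. Coordinatewise rescaling of the first-layer gradient, as in Adam, is not covered.

For the single-feature problem, the labels are $y_i=e_1^\top x_i$. With $x$ a fresh test input, define the best explained variance and the sample complexity by
\[
\cR(n,d,q)=\sup\Bigl\{1-\E\bigl(\hat f(x)-e_1^\top x\bigr)^2\Bigr\},
\qquad
n_*(d,q)=\min\{n:\cR(n,d,q)\ge1/2\}.
\]
The supremum runs over all architectures $F$ and all gradient learners of width $q$.

\section{Theoretical background}

This section establishes the lower bound. We work under two assumptions.

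\begin{assumption}[Data]\label{as:data}
The vectors $x_1,\ldots,x_n,x$ are independent $\cN(0,I_d)$. The triple $(X,y,\omega)$, the matrix $W_0$, and the test input $x$ are mutually independent.
\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
The entries of $W_0$ are independent copies of $w=\varphi(g)$, where $g\sim\cN(0,1)$ and $\E w^2=1$. The function $\varphi$ is odd, $\varphi'\in C_b^\infty$ is positive, and $\E[\varphi'(g)^{-\epsilon}]<\infty$ for some $\epsilon>0$.
\end{assumption}

Unit variance costs no generality, since a scale such as $d^{-1/2}$ can be absorbed into $F$ and the step sizes. Let $\kappa_j$ be the $j$th cumulant of $w$, and put
\[
\cK=\{j\ge1:\kappa_{j+1}\ne0\}.
\]
This set contains $1$, and all of its elements are odd. It equals $\{1\}$ only for Gaussian weights, because the normal law is determined by its moments.

Assumption~\ref{as:init} holds for every unit-variance law on an interval $[-b,b]$ whose density $p$ is even, smooth, and positive on that closed interval. Indeed, the increasing map that transports $\cN(0,1)$ to this law satisfies $\varphi'=\phi/(p\circ\varphi)$, where $\phi$ is the normal density. Its derivatives are bounded by induction, and we can take $\epsilon=1/2$.

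\begin{example}[Uniform weights]
For the uniform law on $[-\sqrt3,\sqrt3]$, we have $\kappa_{2j}=12^jB_{2j}/(2j)$, where $B_{2j}\ne0$ is a Bernoulli number. Thus $\cK=\{1,3,5,\ldots\}$.
\end{example}

\begin{example}[Truncated normal weights]
Let a standard normal variable conditioned on $[-b,b]$ have variance $\sigma^2$. Integration by parts shows that its fourth cumulant is $(1-\sigma^2)(3\sigma^2-b^2)<0$. Thus $\cK$ begins with $1,3$.
\end{example}

The first step identifies what a learner can see. It is the familiar observation that gradient updates stay in the span of the training inputs \cite{wv,wka}.

\begin{proposition}\label{prop:view}
For every gradient learner, $\hat f(x)$ is a measurable function of $(y,\omega)$ and
\[
\cO=(X,\ Xx,\ XW_0,\ W_0^\top x).
\]
\end{proposition}

When $q\ge d$, the map $x\mapsto W_0^\top x$ is almost surely injective. However, the learner sees $W_0$ only through its action on $n+1$ inputs. The next theorem measures how little this reveals.

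\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{as:data} and~\ref{as:init} hold. Let $r<s$ be odd positive integers with no element of $\cK$ strictly between them, and set
\[
\Delta=\frac{n^r}{d}+\frac{q\,n^s}{d^{s+1}} .
\]
Every gradient learner, with arbitrary training labels, satisfies the following.
\begin{enumerate}
\item[(i)] For every unit vector $\theta\in\R^d$,
\[
\E\bigl(\hat f(x)-\theta^\top x\bigr)^2\ge1-C\Delta .
\]
\item[(ii)] For every $B\in\R^{d\times k}$ with orthonormal columns and every measurable $f_*:\R^k\to\{\pm1\}$,
\[
\pr\bigl(\sign \hat f(x)\ne f_*(B^\top x)\bigr)\ge\frac{1-|\E f_*(B^\top x)|}{2}-C\sqrt{k\Delta}.
\]
\end{enumerate}
The constant $C$ depends only on $\varphi$, $r$, and $s$.
\end{theorem}

In both parts, the leading term is the error of the best constant predictor. The choice $s=r+2$ is always allowed.

The two terms of $\Delta$ come from the two stages of the proof. Let $a_1,\ldots,a_d\in\R^{n+1}$ list the values of each feature on the training and test inputs. A neuron with weight vector $w$ reports $\sum_k w_ka_k$, whose cumulant tensor of order $j$ is $\kappa_j\sum_ka_k^{\otimes j}$. We move $x$ in the direction closest to $\theta$ that preserves these tensors up to order $r+1$. This imposes $O(n^r)$ constraints on $d$ coordinates, which accounts for the term $n^r/d$. The first cumulant that can detect the motion has order $s+1$, and we show that it contributes $O(n^s/d^{s+1})$ per neuron. All proofs are in Appendix~\ref{sec:proofs}.

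\section{Methodology}

We now construct learners that attain Theorem~\ref{thm:lower}. In this section the labels are either $y_i=e_1^\top x_i$ for all $i$, or $y_i=\sign(e_1^\top x_i)$ for all $i$. The construction treats all coordinates alike, so it does not need to know which one is relevant.

The vector $\xi=X^\top y$ has first entry of order $n$ and other entries of order $\sqrt n$. Its entrywise power $\xi^{\circ j}$ therefore points almost along $e_1$ once $n^j\gg d$. A gradient learner cannot apply this power to its weights directly, but it can estimate it from the cumulant $\kappa_{j+1}$ of its own initialization.

Fix $j\in\cK$ with $3\le j\le q-1$. Form $Q=\lfloor q/(j+1)\rfloor$ disjoint groups of $j+1$ neurons. For $z\in\R^q$, let $z_{b,l}$ be the entry for the $l$th neuron of group $b$, and put
\[
\tilde z_b=\sum_{l=1}^{j+1}e^{2\pi\mathrm{i}l/(j+1)}z_{b,l}.
\]
Define $\tilde w_b\in\mathbb C^d$ from the columns of $W_0$ in the same way. The network has output weights $u\in\R^q$ and a fixed scale $\gamma\in\R$:
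\begin{equation}\label{eq:net}
F_u(z)=u^\top z+\gamma\sum_{b=1}^Q\operatorname{Re}\bigl(\tilde u_b^{\,j}\,\tilde z_b\bigr).
\end{equation}
This is a real polynomial that is linear in $z$.

\begin{algorithm}[H]
\caption{One-step learner of order $j\ge3$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $(X,y)$, a step size $\eta>0$, and a shrinkage factor $t>0$.
\STATE Set $\gamma=t\eta^{-j}/\{(j+1)\kappa_{j+1}Q\,\E\xi_1^j\}$.
\STATE Draw $W_0$ and initialize $u=0$.
\STATE Take one gradient step of size $\eta$ in $(W,u)$ on $\frac12\sum_i\{y_i-F_u(W^\top x_i)\}^2$.
\STATE Return the resulting network.
\end{algorithmic}
\end{algorithm}

As $\eta\to0$, the output tends to $x\mapsto t\hat\beta_j^\top x$, where
\begin{equation}\label{eq:beta}
\hat\beta_j=\frac{1}{(j+1)\kappa_{j+1}Q\,\E\xi_1^j}\sum_{b=1}^Q\operatorname{Re}\bigl\{(\tilde w_b^\top\xi)^j\,\tilde w_b\bigr\}.
\end{equation}
For $j=1$, we use a single linear neuron and set $\hat\beta_1=\xi/\E\xi_1$.

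\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:data} and~\ref{as:init} hold, and let $j\in\cK$. If $j\ge3$, assume also that $n\le d$ and $q\ge j+1$. Then $\E\hat\beta_j=e_1$ and $\E|\hat\beta_j-e_1|^2\le CV_j$, where
\[
V_1=\frac dn,\qquad V_j=\frac1n+\frac d{n^j}+\frac{d^{j+1}}{q\,n^j}\quad(j\ge3).
\]
For every $t>0$, one step of gradient descent on a suitable network of width $q$ returns a linear function whose coefficient vector is arbitrarily close to $t\hat\beta_j$ in $L^2$. In particular, $\cR(n,d,q)\ge1/(1+CV_j)$.
\end{theorem}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:data} and~\ref{as:init} hold, and let $r<s$ be consecutive elements of $\cK$. Assume that $q\le d^s$, and that $q\ge d^r$ if $r>1$. Then, for all $n\ge1$,
\[
\cR(n,d,q)\asymp\min\Bigl\{1,\ \frac{n^r}{d}+\frac{q\,n^s}{d^{s+1}}\Bigr\},
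\qquad
n_*(d,q)\asymp\min\Bigl\{d^{1/r},\ d\Bigl(\frac dq\Bigr)^{1/s}\Bigr\}.
\]
The number of examples needed to learn $\sign(e_1^\top x)$ with error probability at most $1/4$ has the same order as $n_*(d,q)$.
\end{theorem}

For non-Gaussian weights, $\cK$ is infinite by Marcinkiewicz's theorem \cite{mar}, which says that the logarithm of a characteristic function cannot be a polynomial of degree above two. The theorem therefore covers every polynomial width.

\begin{corollary}\label{cor}
Under the same two assumptions, let $w$ be non-Gaussian. As $d\to\infty$, we have $n_*(d,q)\asymp d$ if $q=O(d)$, and $n_*(d,q)=o(d)$ if $q/d\to\infty$.
\end{corollary}

\section{Discussion}

\emph{Summary of Contributions.}
The linear lower bound for dense first layers does not require exact rotation invariance. It holds for uniform and truncated normal weights whenever the width is at most proportional to the input dimension. A wider layer carries usable information about the coordinate axes in its higher cumulants, and Theorem~\ref{thm:main} determines how many examples this can save.

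\emph{Limitations and Future Directions.}
The proof differentiates both the inputs and the weights, so it does not cover Boolean inputs or discrete initializations. The constants depend on $r$ and $s$, which leaves superpolynomial widths open. Training must access $W_0$ only through $XW_0$, which excludes tied weights, weight normalization, and coordinatewise adaptive updates of the first layer. Finally, it remains open whether standard architectures obey the linear lower bound at every width.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:view}}

\begin{proof}
Let $\mathcal G$ be the $\sigma$-field generated by $(X,y,\omega,XW_0)$. We claim that
\[
W_t=\alpha_tW_0+X^\top C_t,
\]
where $\alpha_t\in\R$, $C_t\in\R^{n\times q}$, and $\vartheta_t$ are $\mathcal G$-measurable. This is true for $t=0$. If it holds up to time $t$, then $XW_l=\alpha_lXW_0+XX^\top C_l$ is $\mathcal G$-measurable for all $l\le t$. Hence so are $\lambda_t$, $E_t$, and $\vartheta_{t+1}$, and \eqref{eq:update} gives the claim at time $t+1$. The stopping time is $\mathcal G$-measurable for the same reason. Finally, $W_T^\top x=\alpha_TW_0^\top x+C_T^\top Xx$.
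\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a unit vector $\theta$. We use the following notation.
\begin{itemize}
\item $N=n+1$, and $A\in\R^{N\times d}$ is $X$ with the row $x^\top$ appended. Its columns $a_1,\ldots,a_d$ are independent $\cN(0,I_N)$. Up to reordering, $\cO=(X,Xx,Aw_1,\ldots,Aw_q)$.
\item $h(a)\in\R^\nu$ lists the orthonormal Hermite polynomials on $\R^N$ of odd total degree at most $r$. They span the odd polynomials of degree at most $r$, and $N\le\nu\le Cn^r$.
\item $\Phi\in\R^{d\times\nu}$ has rows $h(a_k)^\top$, and $\Pi$ is the orthogonal projection onto its column space.
\item $v=\Pi\theta$ and $c=\theta-v$.
\end{itemize}
Since $\Phi^\top c=0$,
\begin{equation}\label{eq:constraints}
\sum_{k=1}^dc_k\,a_k^{\otimes j}=0\qquad\text{for every odd }j\le r.
\end{equation}
In particular, $Xc=0$.

We assume throughout that $\nu\le c_0d$ for a sufficiently small constant $c_0>0$. Otherwise $\Delta$ is bounded below by a constant, and the theorem holds after enlarging $C$. This assumption also makes $d$ larger than any prescribed constant.

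We recall some Gaussian calculus. Let $g\sim\cN(0,I_d)$, and let $D$ denote the derivative in $g$. For a function $U$ with values in a Euclidean space, put $\|U\|_{j,p}=\sum_{i=0}^j(\E|D^iU|^p)^{1/p}$. If $U=(U_k)_{k\in[d]}$ takes values in $\R^d\otimes\mathcal V$, its divergence is $\delta(U)=\sum_k(g_kU_k-\partial_kU_k)\in\mathcal V$. For $Y$ and $U$ with finite $\|\cdot\|_{1,2}$ norms,
\begin{equation}\label{eq:dual}
\E\langle DY,U\rangle=\E\langle Y,\delta(U)\rangle,\qquad \E|\delta(U)|^2\le\E|U|^2+\E|DU|^2 .
\end{equation}
For $j\ge1$ and $1<p<\infty$, Meyer's inequalities give
\begin{equation}\label{eq:meyer}
\|\delta(U)\|_{j-1,p}\le C_{j,p}\|U\|_{j,p},
\end{equation}
with a constant independent of $d$ and $\mathcal V$. See \cite[Propositions 1.3.1 and 1.5.7]{nua}.

\begin{lemma}[Averaging]\label{lem:avg}
Let $M(A)$ be a positive semidefinite $d\times d$ matrix with integrable trace. If $M(AS)=S^\top M(A)S$ for every signed permutation matrix $S$, then $\E[\theta^\top M\theta]=\E[\tr M]/d$.
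\end{lemma}

\begin{proof}
The matrices $AS$ and $A$ have the same law. Hence $\E M$ commutes with every signed permutation, so it is a multiple of the identity.
\end{proof}

\begin{lemma}[Inverse moments]\label{lem:eig}
For every $p\ge1$, there is $C=C(r,p)$ such that, for $L\ge C\nu$ independent $\cN(0,I_N)$ vectors $a_k$,
\[
\E\Bigl[\lambda_{\min}\Bigl(\frac1L\sum_{k=1}^Lh(a_k)h(a_k)^\top\Bigr)^{-p}\Bigr]\le C .
\]
\end{lemma}

\begin{proof}
We have $\E[h(a)h(a)^\top]=I_\nu$. The Carbery--Wright inequality \cite[Theorem 8]{cw} gives $\pr(|z^\top h(a)|\le t)\le(C_0t)^\alpha$ for all unit $z$ and all $t>0$, with $\alpha=1/r$ and $C_0=C_0(r)$. For an isotropic vector with this property, \cite[Theorem 4]{mou} states that
\[
\pr(\lambda_{\min}\le t)\le(C_1t)^{\alpha L/6}\qquad\text{for }0<t<1,\ L\ge6\nu/\alpha,
\]
where $C_1$ depends only on $C_0$ and $\alpha$. Take $C$ so large that also $\alpha L/6\ge2p$, and integrate the tail.
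\end{proof}

The next lemma bounds the cost of imposing \eqref{eq:constraints}. Here the Gaussian variable is $x$, the matrix $X$ is held fixed, and we write $\delta_x$ for the divergence.

\begin{lemma}\label{lem:proj}
For almost every $X$, the map $x\mapsto v$ has finite $\|\cdot\|_{1,2}$ norm. Moreover,
\[
\E|v|^2+\E\,\delta_x(v)^2\le Cn^r/d .
\]
\end{lemma}

\begin{proof}
Since $h$ is odd, $\Phi(AS)=S^\top\Phi(A)$ and $\Pi(AS)=S^\top\Pi(A)S$. Lemma~\ref{lem:avg} gives $\E|v|^2\le\nu/d$.

The matrix $M=\Phi^\top\Phi$ is almost surely invertible by Lemma~\ref{lem:eig}. Let $\partial_k$ be the derivative in the $k$th coordinate of $x$, and let $\dot h$ be the derivative of $h$ in its last argument. Then $\partial_k\Phi=e_k\dot h(a_k)^\top$. Differentiating $\Pi=\Phi M^{-1}\Phi^\top$ gives
\[
\partial_k\Pi=Y_k+Y_k^\top,\qquad Y_k=(I-\Pi)e_k\,\dot h(a_k)^\top M^{-1}\Phi^\top .
\]
With $M_{-k}=\sum_{l\ne k}h(a_l)h(a_l)^\top\preceq M$, it follows that
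\[
|\partial_k\Pi|^2\le4\,\dot h(a_k)^\top M^{-1}\dot h(a_k)\le4\,\dot h(a_k)^\top M_{-k}^{-1}\dot h(a_k).
\]
The Hermite polynomial with multi-index $\alpha$ satisfies $\dot h_\alpha=\sqrt{\alpha_N}\,h_{\alpha-e_N}$, so $\E[\dot h\dot h^\top]\preceq rI$. Since $M_{-k}$ is independent of $a_k$, Lemma~\ref{lem:eig} yields
\[
\E|\partial_k\Pi|^2\le4r\,\E\tr M_{-k}^{-1}\le C\nu/d .
\]
The matrix $\sum_k(\partial_k\Pi)^2$ also satisfies the hypothesis of Lemma~\ref{lem:avg}, because a signed permutation only permutes the derivatives $\partial_k$ and changes their signs. Therefore
\[
\E\sum_k|\partial_kv|^2=\frac1d\sum_k\E|\partial_k\Pi|^2\le C\nu/d .
\]

These pointwise derivatives are also weak derivatives. Indeed, for almost every $X$ and on almost every line parallel to an axis, each entry of $\Pi$ is a bounded rational function of one variable. Its singularities are thus removable. The lemma now follows from \eqref{eq:dual}.
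\end{proof}

We turn to the effect of the motion on one neuron. The following expansion is the one-dimensional case of the construction in \cite{np}.

\begin{lemma}[Cumulant expansion]\label{lem:cum}
There is $\tau_s\in C_b^\infty(\R)$ such that, for $w=\varphi(g)$ and every $\psi\in C_b^\infty(\R)$,
\[
\E[w\psi(w)]=\sum_{j=0}^{s-1}\frac{\kappa_{j+1}}{j!}\,\E\psi^{(j)}(w)+\E\bigl[\tau_s(g)\psi^{(s)}(w)\bigr].
\]
\end{lemma}

\begin{proof}
Let $g'$ be an independent standard normal variable. Put $\tau_0=\varphi$ and
\[
\tau_{j+1}(z)=\varphi'(z)\int_0^1\E\,\tau_j'\bigl(tz+\sqrt{1-t^2}\,g'\bigr)\,dt .
\]
By induction, $\tau_j\in C_b^\infty$ for all $j\ge1$. The Gaussian covariance identity
\[
\operatorname{Cov}\bigl(f_1(g),f_2(g)\bigr)=\int_0^1\E\bigl[f_1'\bigl(tg+\sqrt{1-t^2}\,g'\bigr)f_2'(g)\bigr]dt,
\]
applied to $\tau_j$ and $\psi\circ\varphi$, gives
\[
\E[\tau_j(g)\psi(w)]=\E\tau_j(g)\,\E\psi(w)+\E[\tau_{j+1}(g)\psi'(w)].
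\]
Iterating proves the expansion with coefficients $\E\tau_j(g)$. To identify them, take $\psi(w)=e^{\mathrm itw}$. As $t\to0$,
\[
\frac{\E[we^{\mathrm itw}]}{\E e^{\mathrm itw}}=\sum_{j<s}\E\tau_j(g)\,(\mathrm it)^j+O(|t|^s).
\]
The left side is the derivative of the cumulant generating function at $\mathrm it$. Hence $\E\tau_j(g)=\kappa_{j+1}/j!$ for $j<s$.
\end{proof}

From now on, $g\sim\cN(0,I_d)$ is independent of $A$, the map $\varphi$ acts entrywise, and $\E_g$ and $\|\cdot\|_{j,p}$ refer to $g$ with $A$ fixed. The next lemma removes derivatives from a test function without losing any power of $N$.

\begin{lemma}[Dimension-free integration by parts]\label{lem:ibp}
Let $m=s+1$ and $p=2^{m+1}$. There is a function $\Lambda(A)\ge1$ with $\E\Lambda^2\le C$ and $\Lambda(AS)=\Lambda(A)$ for all signed permutations $S$, for which the following holds for almost every $A$. For every smooth $U:\R^d\to(\R^N)^{\otimes m}$ with $\|U\|_{m,p}<\infty$, there is a function $H$ such that
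\[
\E_g\bigl\langle\nabla^m\psi(A\varphi(g)),U(g)\bigr\rangle=\E_g\bigl[\psi(A\varphi(g))H(g)\bigr]\qquad\text{for all }\psi\in C_b^\infty(\R^N),
\]
and $\E_gH^2\le C\,\Lambda(A)\,d^{-m}\|U\|_{m,p}^2$.
\end{lemma}

\begin{proof}
Define
\[
\bar A=A/\sqrt d,\qquad J=\diag(\varphi'(g_k))_{k\in[d]},\qquad\Gamma=\bar AJ^2\bar A^\top,\qquad L=J\bar A^\top\Gamma^{-1}.
\]
Almost surely $A$ has rank $N$, and then these matrices are smooth in $g$ because $\varphi'>0$. Put
\[
\rho=1+\|\bar A\|_{\rm op}+\|\Gamma^{-1}\|_{\rm op},\qquad\Lambda(A)=\E_g\,\rho^{(3m+2)p}.
\]
The matrices $SJ^2S^\top$ and $J^2$ have the same law, so $\Lambda(AS)=\Lambda(A)$.

\emph{Step 1: Moments of $\rho$.}
Every fixed moment of $\|\bar A\|_{\rm op}$ is bounded, since $N\le d$. Let $I$ index the $\lceil d/2\rceil$ largest diagonal entries of $J$, and let $\zeta$ be the smallest of them. If $A_I$ denotes the corresponding columns, then
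\[
\Gamma\succeq\zeta^2A_IA_I^\top/d .
\]
Conditionally on $g$, the matrix $A_I$ is standard Gaussian. Lemma~\ref{lem:eig} with $r=1$ therefore bounds any prescribed moment of $\|(A_IA_I^\top/d)^{-1}\|_{\rm op}$, provided that $c_0$ is small enough.

By Assumption~\ref{as:init} and Markov's inequality, $\pr(\varphi'(g_k)<t)\le Ct^\epsilon$. The event $\zeta<t$ requires at least $d/2$ such coordinates, so $\pr(\zeta<t)\le(4Ct^\epsilon)^{d/2}$. Any prescribed moment of $1/\zeta$ is thus bounded for large $d$. We conclude that $\E\Lambda^2\le\E\rho^{2(3m+2)p}\le C$.

\emph{Step 2: Derivatives of $L$.}
For a matrix-valued function $M$ of $g$, define pointwise
\[
[M]_j=\sup_{|z|=1}\Bigl(\sum_{k_1,\ldots,k_j\in[d]}\bigl|(\partial_{k_1}\cdots\partial_{k_j}M)z\bigr|^2\Bigr)^{1/2}.
\]
Thus $[M]_0=\|M\|_{\rm op}$. We claim that
\begin{equation}\label{eq:leibniz}
[MM']_j\le\sum_{i=0}^j\binom ji[M]_i[M']_{j-i},\qquad
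|D^j(MY)|\le\sum_{i=0}^j\binom ji[M]_i\,|D^{j-i}Y| ,
\end{equation}
where $M$ acts on the first index of the tensor $Y$. To see this, expand by the Leibniz rule and apply the triangle inequality over the $2^j$ ways of distributing the derivatives. In each term, sum first over the indices of the derivatives that fall on $M$.

The $k$th diagonal entry of $J$ depends only on $g_k$, so $[J]_j\le\sup|\varphi^{(j+1)}|$. Hence $[\Gamma]_j\le C\rho^2$. Differentiating $\Gamma\Gamma^{-1}=I$ in the same way gives
\[
[\Gamma^{-1}]_j\le\|\Gamma^{-1}\|_{\rm op}\sum_{i=1}^j\binom ji[\Gamma]_i[\Gamma^{-1}]_{j-i}\qquad(j\ge1).
\]
By induction, $[\Gamma^{-1}]_j\le C\rho^{3j+1}$. Consequently,
\begin{equation}\label{eq:L}
[L]_j\le C\rho^{3m+2}\qquad(0\le j\le m).
\end{equation}

\emph{Step 3: Iteration.}
Set $U_m=U$ and $U_{j-1}=\delta(LU_j)$ for $j=m,\ldots,1$, so that $U_j$ takes values in $(\R^N)^{\otimes j}$. By \eqref{eq:meyer}, \eqref{eq:leibniz}, \eqref{eq:L}, and H\"older's inequality,
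\[
\|U_{j-1}\|_{j-1,2^j}\le C\|LU_j\|_{j,2^j}\le C\Lambda^{1/p}\|U_j\|_{j,2^{j+1}} .
\]
Since $2m\le p$ and $\Lambda\ge1$, we obtain $\E_gU_0^2\le C\Lambda\|U\|_{m,p}^2$.

Let $\bar\psi(z)=\psi(\sqrt d\,z)$ and $Z=\bar A\varphi(g)$. The Jacobian of $Z$ is $\bar AJ$, and $\bar AJL=I_N$. The chain rule and \eqref{eq:dual} therefore give
\[
\E_g\langle\nabla^j\bar\psi(Z),U_j\rangle
=\E_g\bigl\langle D\{\nabla^{j-1}\bar\psi(Z)\},LU_j\bigr\rangle
=\E_g\langle\nabla^{j-1}\bar\psi(Z),U_{j-1}\rangle .
\]
As $\nabla^m\bar\psi(Z)=d^{m/2}\nabla^m\psi(A\varphi(g))$, the function $H=d^{-m/2}U_0$ has the required properties.
\end{proof}

\begin{lemma}[One neuron]\label{lem:neuron}
There is a measurable function $H(A,g)$ such that, for almost every $A$ and every $\psi\in C_b^\infty(\R^N)$, with $w=\varphi(g)$,
\[
\E_g\bigl[(c^\top w)\,\partial_N\psi(Aw)\bigr]=\E_g\bigl[\psi(Aw)H(A,g)\bigr].
\]
It satisfies $\E_gH=0$ and $\E H^2\le Cn^s/d^{s+1}$.
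\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cum} to each coordinate of $w$, conditionally on the others, and sum with weights $c_k$. The term of order $j<s$ is
\[
\frac{\kappa_{j+1}}{j!}\Bigl\langle\E_g\nabla^j\partial_N\psi(Aw),\ \sum_kc_ka_k^{\otimes j}\Bigr\rangle .
\]
If $\kappa_{j+1}\ne0$, then $j$ is odd and at most $r$, so the term vanishes by \eqref{eq:constraints}. Only the remainder is left:
\[
\E_g\bigl[(c^\top w)\,\partial_N\psi(Aw)\bigr]=\E_g\langle\nabla^{s+1}\psi(Aw),U\rangle,
\qquad U=e_N\otimes\sum_kc_k\tau_s(g_k)\,a_k^{\otimes s}.
\]
Let $H$ be the function constructed from $U$ in Lemma~\ref{lem:ibp}. Its formula is measurable in $(A,g)$. Taking $\psi=1$ shows that $\E_gH=0$.

Define the positive semidefinite matrix $K$ by $K_{kl}=(a_k^\top a_l)^s+\mathbf 1_{\{k=l\}}|a_k|^{2s}$, so that
\[
c^\top Kc=\Bigl|\sum_kc_ka_k^{\otimes s}\Bigr|^2+\sum_kc_k^2|a_k|^{2s}.
\]
The variables $\tau_s(g_k)$ are bounded, independent, and identically distributed. Separating the mean of $U$ from its fluctuation gives $\E_g|U|^2\le Cc^\top Kc$. For $1\le i\le m$, we have the pointwise bound
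\[
|D^iU|^2=\sum_kc_k^2\,\tau_s^{(i)}(g_k)^2|a_k|^{2s}\le Cc^\top Kc .
\]
In particular, $|U|$ is Lipschitz in $g$ with constant $C(c^\top Kc)^{1/2}$. Gaussian concentration then bounds its $p$th moment, and we obtain $\|U\|_{m,p}^2\le Cc^\top Kc$.

Since $s$ is odd, $K(AS)=S^\top K(A)S$. Apply Lemma~\ref{lem:avg} to $\Lambda\,(I-\Pi)K(I-\Pi)$:
\[
\E[\Lambda\,c^\top Kc]\le\frac1d\E[\Lambda\tr K]\le2(\E\Lambda^2)^{1/2}(\E|a_1|^{4s})^{1/2}\le Cn^s .
\]
Together with Lemma~\ref{lem:ibp}, this proves the bound on $\E H^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: A conditional Stein identity.}
Write the columns of $W_0$ as $w_l=\varphi(g^{(l)})$ with independent Gaussian vectors $g^{(l)}$, and set
\[
\Xi_\theta=\delta_x(v)+\sum_{l=1}^qH(A,g^{(l)}).
\]
Given $A$, the $q$ terms of the sum are independent and centered. Lemmas~\ref{lem:proj} and~\ref{lem:neuron} imply
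\begin{equation}\label{eq:Xi}
\E\,\Xi_\theta^2+\E|\Pi\theta|^2\le C\Delta .
\end{equation}

Let $P$ be a polynomial in $x$, and let $G=\Psi(X,Xx,Aw_1,\ldots,Aw_q)$ with $\Psi$ smooth and compactly supported. Write $\Psi_l$ for the derivative of $\Psi$ in the last coordinate of the argument $Aw_l$. Because $Xc=0$,
\[
c^\top\nabla_xG=\sum_{l=1}^q(c^\top w_l)\Psi_l .
\]
Apply Lemma~\ref{lem:neuron} to the $l$th term, conditionally on $A$ and the other neurons. This gives
\[
\E[P\,c^\top\nabla_xG]=\E\Bigl[PG\sum_lH(A,g^{(l)})\Bigr].
\]
On the other hand, $\delta_x(c)=\theta^\top x-\delta_x(v)$. Applying \eqref{eq:dual} in $x$, conditionally on $(X,W_0)$, gives
\[
\E\bigl[PG\,\{\theta^\top x-\delta_x(v)\}\bigr]=\E[P\,c^\top\nabla_xG]+\E[G\,(\theta-v)^\top\nabla P].
\]
Combine the last two displays. Since $\Psi$ is arbitrary,
\begin{equation}\label{eq:stein}
\E\bigl[(\theta^\top x)P-\theta^\top\nabla P\bigm|\cO\bigr]=\E\bigl[P\,\Xi_\theta-(\Pi\theta)^\top\nabla P\bigm|\cO\bigr].
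\end{equation}

\emph{Step 2: Part (i).}
By Assumption~\ref{as:data}, conditioning also on $(y,\omega)$ does not change the law of $x$ given $\cO$. Proposition~\ref{prop:view} therefore yields
\[
\E\bigl(\hat f(x)-\theta^\top x\bigr)^2\ge1-\E\bigl(\E[\theta^\top x\mid\cO]\bigr)^2 .
\]
Taking $P=1$ in \eqref{eq:stein}, we see that the last expectation is at most $\E\,\Xi_\theta^2\le C\Delta$.

\emph{Step 3: Part (ii).}
Let $b_1,\ldots,b_k$ be the columns of $B$, and put $z=B^\top x$. First let $f$ be a polynomial on $\R^k$, with Hermite component $f_j$ of degree $j$. The polynomial $u=\sum_{j\ge1}f_j/j$ solves Stein's equation
\[
f(z)-\E f(z)=\sum_{i=1}^k\{z_i\partial_iu(z)-\partial_i^2u(z)\}.
\]
With $P_i(x)=\partial_iu(B^\top x)$, the right side equals $\sum_i\{(b_i^\top x)P_i-b_i^\top\nabla P_i\}$. Moreover,
\[
\sum_i\E P_i^2=\sum_{j\ge1}\frac{\E f_j^2}{j}\le\E f^2,\qquad
\sum_i\E|\nabla P_i|^2=\sum_{j\ge1}\frac{j-1}{j}\,\E f_j^2\le\E f^2 .
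\]
Apply \eqref{eq:stein} to each pair $(b_i,P_i)$. By \eqref{eq:Xi} and the Cauchy--Schwarz inequality,
\[
\E\bigl|\E[f(z)\mid\cO]-\E f(z)\bigr|\le C\sqrt{k\Delta}\,(\E f^2)^{1/2}.
\]
Polynomials are dense in Gaussian $L^2$, so this inequality also holds for $f_*$. As in Step~2,
\[
\E[\sign\hat f(x)\,f_*(z)]\le\E\bigl|\E[f_*(z)\mid\cO]\bigr|\le|\E f_*(z)|+C\sqrt{k\Delta}.
\]
The error probability is $\frac12(1-\E[\sign\hat f(x)\,f_*(z)])$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\emph{Step 1: The entrywise power.}
For either choice of labels, $\xi_1$ is a sum of $n$ independent, identically distributed, nonnegative variables. They have a fixed mean $\mu>0$ and moments of all orders. Thus $\E\xi_1^j\ge(n\mu)^j$, $\E(\xi_1-n\mu)^4\le Cn^2$, and $\E\xi_1^p\le C_pn^p$. The inequality
\[
|\xi_1^j-(n\mu)^j|\le j\,|\xi_1-n\mu|\,(\xi_1+n\mu)^{j-1}
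\]
and Cauchy--Schwarz give $\operatorname{Var}(\xi_1^j)\le Cn^{2j-1}$.

Given the first column of $X$, the entries $\xi_2,\ldots,\xi_d$ are independent $\cN(0,|y|^2)$. Since $j$ is odd, $\E\xi_k^j=0$ and $\E\xi_k^{2j}\le Cn^j$ for $k\ge2$. The vector $\beta=\xi^{\circ j}/\E\xi_1^j$ therefore satisfies
\begin{equation}\label{eq:power}
\E\beta=e_1,\qquad\E|\beta-e_1|^2\le C\Bigl(\frac1n+\frac d{n^j}\Bigr).
\end{equation}
This proves the moment claims for $j=1$. When $n\le d$, we also have $\E|\xi|^{2j}\le C(nd)^j$.

\emph{Step 2: Estimating the power.}
Let $j\ge3$. The coordinates of $\tilde w_b$ are independent. The cumulant of order $i$ of each of them, taken without complex conjugation, is
\[
\kappa_i\sum_{l=1}^{j+1}e^{2\pi\mathrm i\,li/(j+1)} .
\]
This is zero for $1\le i\le j$ and equals $(j+1)\kappa_{j+1}$ for $i=j+1$. By the moment--cumulant formula, the moments of these orders have the same values. Expanding $(\tilde w_b^\top\xi)^j$ in powers of a single coordinate of $\tilde w_b$, we find
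\[
\E\bigl[(\tilde w_b^\top\xi)^j\tilde w_b\bigm|\xi\bigr]=(j+1)\kappa_{j+1}\,\xi^{\circ j}.
\]
Hence $\E[\hat\beta_j\mid\xi]=\beta$. The weights are centered and sub-Gaussian, because $\varphi$ is odd and Lipschitz. Cauchy--Schwarz thus gives
\[
\E\bigl[|\tilde w_b^\top\xi|^{2j}|\tilde w_b|^2\bigm|\xi\bigr]\le Cd\,|\xi|^{2j}.
\]
The $Q\asymp q$ groups are independent given $\xi$, so
\[
\E|\hat\beta_j-\beta|^2\le\frac{Cd\,(nd)^j}{q\,n^{2j}}=\frac{Cd^{j+1}}{q\,n^j}.
\]
Together with \eqref{eq:power}, this proves the moment claims.

\emph{Step 3: Realization by gradient descent.}
For $j\ge3$, the network \eqref{eq:net} satisfies $F_u(z)=0$, $\nabla_zF_u(z)=0$, and $\nabla_uF_u(z)=z$ at $u=0$. The step in Algorithm~\ref{alg} leaves $W_0$ unchanged and sets $u=\eta W_0^\top\xi$. By \eqref{eq:beta},
\[
\hat f(x)=\bigl(t\hat\beta_j+\eta W_0W_0^\top\xi\bigr)^\top x .
\]
The coefficient vector tends to $t\hat\beta_j$ in $L^2$ as $\eta\to0$.

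For $j=1$, take $F(z)=\sigma z_1$ with a fixed $\sigma>0$, the same loss, and step size $t/(\sigma^2\E\xi_1)$. After one step, the coefficient vector is
\[
t\hat\beta_1+\sigma\Bigl(I-\frac{t\,X^\top X}{\E\xi_1}\Bigr)w_1,
\]
which tends to $t\hat\beta_1$ in $L^2$ as $\sigma\to0$.

Finally, let $V=\E|\hat\beta_j-e_1|^2$. Then $\E|t\hat\beta_j-e_1|^2=t^2(1+V)-2t+1$. Choosing $t=1/(1+V)$ gives $\cR(n,d,q)\ge1/(1+V)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: The learning curve.}
The upper bound on $\cR$ follows from Theorem~\ref{thm:lower}(i) and $\cR\le1$. If $n>d$, then Theorem~\ref{thm:upper} with $j=1$ gives $\cR\gtrsim1$.

Suppose that $n\le d$. The conditions on $q$ imply
\begin{equation}\label{eq:V}
V_r\le\frac1n+\frac{2d}{n^r},\qquad V_s\le\frac1n+\frac{2d^{s+1}}{q\,n^s}.
\end{equation}
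The learner of order $r$ is available, since $q\ge d^r\ge r+1$ when $r>1$. It gives $\cR\gtrsim\min\{1,n^r/d\}$. If $q\ge s+1$, the learner of order $s$ gives $\cR\gtrsim\min\{1,qn^s/d^{s+1}\}$. If $q\le s$, then $qn^s/d^{s+1}\le s\,n^r/d$, and the first bound suffices.

\emph{Step 2: The sample complexity.}
Let $n_0=\min\{d^{1/r},d(d/q)^{1/s}\}$, so that $1\le n_0\le d$. If $n\le\varepsilon n_0$ with $\varepsilon\le1$, then $\Delta\le2\varepsilon$. For a small constant $\varepsilon$, Theorem~\ref{thm:lower} shows that $\cR<1/2$ and that the error probability for $\sign(e_1^\top x)$ exceeds $1/4$.

Conversely, take $n=\lceil C_1n_0\rceil$ with a large constant $C_1$. Suppose first that $n\le d$. If $n_0=d^{1/r}$, then \eqref{eq:V} gives $V_r\le3/C_1$. If instead $n_0=d(d/q)^{1/s}$, then $q\ge C_1^sd\ge s+1$ and $V_s\le3/C_1$. If $n>d$, then $d<C_1n_0$, and $\lceil C_1d\rceil=O(n_0)$ examples give $V_1\le1/C_1$.

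In every case, Theorem~\ref{thm:upper} provides a learner that uses $O(n_0)$ examples and whose coefficient vector $\beta$ satisfies $\E|\beta-e_1|^2\le1/16$. This settles the regression problem. For classification, every fixed $\beta$ satisfies
\[
\pr\bigl(\sign(\beta^\top x)\ne\sign(e_1^\top x)\bigr)\le|\beta-e_1| .
\]
Indeed, if $|\beta-e_1|<1$, the left side is at most $\pi^{-1}\arcsin|\beta-e_1|$, and otherwise the inequality is trivial. The expected error is thus at most $1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $s$ be the second smallest element of $\cK$. For $q\le d^s$, Theorem~\ref{thm:main} with $r=1$ gives
\[
n_*(d,q)\asymp d\,\min\{1,(d/q)^{1/s}\}.
\]
For $q>d^s$, a learner can ignore the extra neurons, so $n_*(d,q)\le n_*(d,d^s)=O(d^{1/s})$. Both claims follow.
\end{proof}

\end{document}
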